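\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}

\title{The asymptotic age region of multi-hop satellite networks whose routes have few turns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the achievable vectors of average Age of Information (AoI) in a network where every satellite may generate, relay and receive status updates. The $K$ links are independent and do not interfere. Each offers transmission opportunities according to a stationary process with a large-deviation bound, which covers exponential servers and Markov fading. The links form statistically homogeneous trunks, such as orbital planes, and every route consists of at most $r$ pieces of trunks. For any number of flows that sample at will, the AoI region is given by linear constraints at the individual links, up to a factor $1+\eps$ and an additive term $Cr\ln^2K$. The constant $C$ depends only on $\eps$ and on the link laws. The converse covers all store-and-forward policies for sampling, routing and scheduling, even those that know the future of every channel. Achievability needs only a periodic timetable, without channel state or end-to-end feedback. An additive term of order $r\ln(K/r)$ is unavoidable. For a chain of $K$ unit-rate exponential links with ground traffic at every satellite, the minimum AoI averaged over the flows is $(1.607\ldots+o(1))K$, against about $2.455K$ for equal Poisson rates and first-come first-served queues.
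\end{abstract}

\section{Introduction}

A status update sent through a Low Earth Orbit constellation may cross many inter-satellite links before it reaches its destination. Each satellite on the way has ground traffic of its own, and the links are unreliable. The designer chooses when each source samples, which route each update takes and which packet each link serves. For tracking services, these choices are judged by the Age of Information (AoI), the time since the generation of the freshest update at the receiver \cite{Kaul}.

Soret, Ravikanti and Popovski \cite{Soret} modeled a satellite chain by M/M/1 queues with First Come First Served (FCFS) service. They estimated how the AoI depends on the number of hops and on where the load enters. Chiariotti et al.\ \cite{Chiariotti} added cross traffic, erasures and two age-aware disciplines, and obtained bounds and approximations for the AoI of each flow. Both papers evaluate particular designs. They leave open how fresh the information can be under the best design.

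For a single flow over exponential links, always forwarding the freshest packet is optimal \cite{Bedewy}, and its AoI on a line is known \cite{Yates}. Less is known when many flows compete. In \cite{Talak,Tripathi}, which also allow interference, the AoI is optimized over stationary randomized policies. That class can be far from optimal, and the better policies of \cite{Tripathi} are heuristic. For reliable links and fixed routes, the schedules of \cite{Andrews} give every flow a delay of the order of its distance plus its period, but they lose a constant factor. We know of no published result that gives the leading constant of the optimal AoI for many flows over a long network of random links.

In this paper we obtain that constant, and the whole region of AoI vectors, for independent non-interfering links and routes with few turns. The topology is otherwise arbitrary, and flows may enter and leave anywhere. To first order, the fading law of a link matters only through one convex function. A fixed timetable does as well, for every flow at once, as a controller that knows all future channel states. We also show that this fails when routes turn too often, and we solve the chain of \cite{Soret} in closed form.

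Several tools are borrowed. The convex function is a form of the limit shape of long tandem queues \cite{GW}, whose Legendre transform is related to delay in \cite{BBM}. Tandem limits are applied to erasure channels in \cite{Chen}. The timetable combines reshaping and earliest-deadline-first service \cite{Georgiadis,Liebeherr} with random phases \cite{LMR} and randomized rounding \cite{RT}.

Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:first} studies a tandem fed only at its first node. Section \ref{sec:all} proves the theorem for traffic in all nodes, Section \ref{sec:chain} solves the chain, and Section \ref{sec:concl} concludes.

\section{Setting the scene}\label{sec:model}

The network is a finite directed multigraph with $K\ge2$ links. The links are partitioned into directed paths called \emph{trunks}. A trunk may be an orbital plane cut at one satellite, a row of links between planes, or a single downlink. A \emph{route} is a directed path without repeated nodes. Its \emph{legs} are its maximal pieces made of consecutive links of one trunk.

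There are finitely many flows. Flow $j$ has a source, a destination and a nonempty set of admissible routes between them, each with at most $r$ legs. In a chain with a separate downlink, $r=2$. In a toroidal grid, routes with at most $q$ turns have $r\le2(q+1)$. In a tree of identical links directed to a ground station, the heavy-path decomposition gives $r=O(\ln K)$.

Link $e$ offers transmission opportunities at the points of a simple stationary point process $N_e$ with rate $\mu_e\in(0,\infty)$. At each opportunity, any one packet stored at the tail of $e$ may cross to its head. The processes are independent, and propagation delays are ignored. The links of a trunk have the same law, and all laws belong to a fixed finite family. We assume that for every $\delta\in(0,1)$ there are $C,c>0$ with
\begin{equation}
P\{N_e(0,t]\le(1-\delta)\mu_e t\}\le Ce^{-ct},\qquad t\ge0. \label{eq:ld}
\end{equation}
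A Poisson process gives the exponential server of \cite{Soret}, with preemption allowed. Other examples are Poisson processes modulated by a finite irreducible Markov chain, and slotted erasure channels driven by such a chain, with independent uniform slot offsets. Let $\tau_e$ be the mean time from a fixed instant to the next opportunity.

A \emph{policy} may sample at any time and may store, copy or discard packets. It may not code or merge them. A packet is delivered when a copy of it has followed an admissible route. Decisions may depend on independent randomness and on all the processes $N_e$, including their future. The network starts empty with zero ages. If $\Delta_j(t)$ is the AoI of flow $j$, its average AoI is
\[
a_j=\limsup_{\cT\to\infty}\frac1{\cT}\int_0^{\cT}E[\Delta_j(t)]\,dt .
\]

For $\ell$ independent links with a common law, define
\begin{equation}
M_\ell(s,t)=\min_{s=s_0\le\dots\le s_\ell=t}\ \sum_{k=1}^{\ell}N_k(s_{k-1},s_k]. \label{eq:M}
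\end{equation}
This is the number of packets that the links can relay in series during $(s,t]$. The \emph{service curve} of the law is
\[
m(x)=\lim_{\ell\to\infty}E[M_\ell(0,x\ell)]/\ell .
\]
Its existence is shown in Section \ref{sec:first}.

A \emph{plan} gives each flow $j$ a random triple. The triple consists of an admissible route $R_j$, a period $Y_j\in(0,\infty)$ and delay allowances $d_{j,e}\in[0,\infty)$ for $e\in R_j$. For every link $e$ and every $x\ge0$, it must hold that
\begin{equation}
\sum_jE\left[\frac{(x-d_{j,e})^+}{Y_j};\ e\in R_j\right]\le m_e(x). \label{eq:plan}
\end{equation}
The \emph{value} of the plan for flow $j$ is
\[
v_j=E\Big[\frac{Y_j}2+\sum_{e\in R_j}d_{j,e}\Big].
\]
The constraints and the values are linear in the laws of the triples.

A \emph{timetable} draws a route, a period and a phase for each flow once, at time zero. The source and certain relays then forward their freshest update at fixed periodic times, and each link uses a fixed local service rule. It needs a common clock, but no channel state and no end-to-end feedback. The construction is in Section \ref{sec:tt}.

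\begin{theorem}\label{th:main}
For every $\eps\in(0,1)$ there is a constant $C$, depending only on $\eps$ and on the family of link laws, such that every network as above has the following properties.

(i) For every policy with finite average ages, there is a plan with
\[
v_j\le(1+\eps)a_j+Cr\ln K\quad\text{for all }j.
\]

(ii) For every plan with finite values, there is a timetable with
\[
a_j\le(1+\eps)v_j+Cr\ln^2K\quad\text{for all }j.
\]
\end{theorem}

Lemma \ref{lem:m} below and (\ref{eq:plan}) imply that $d_{j,e}\ge\tau_e$ almost surely. So $v_j$ is at least a constant times the hop distance of flow $j$, and the theorem has the following consequence.

\begin{corollary}\label{cor}
Take a sequence of networks with a common family of link laws and positive flow weights $w_j$ that sum to one. Suppose that the weighted mean hop distance, divided by $r\ln^2K$, tends to infinity. Then the infimum of $\sum_jw_ja_j$ over all policies, its infimum over timetables, and the infimum of $\sum_jw_jv_j$ over plans are asymptotically equal.
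\end{corollary}

For example, this covers an $n\times n$ grid with any set of flows whose weighted mean distance is of order $n$. The policy may choose adaptively among routes with $o(n/\ln^2n)$ turns.

\section{Latency with ground traffic in the first node}\label{sec:first}

\subsection{Analysis with $\ell$ links}

Call a sequence $(s_k)$ in (\ref{eq:M}) a \emph{cut}. The quantity $M_\ell$ increases with the window and decreases when links are added. We use two further facts.

First, no policy takes more than $M_\ell(s,t)$ packets across all the links within $(s,t]$. To see this, fix a cut and a packet with crossing times $t_1<\dots<t_\ell$ in $(s,t]$. The first $k$ with $t_k\le s_k$ has $t_k\in(s_{k-1},s_k]$, so the packet uses an opportunity counted by the cut.

Second, suppose that each link sends whenever it has a packet, and let $A$ count the arrivals at the first node. Iterating Lindley's equation gives the number of packets in the tandem as
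\begin{equation}
\max_{s\le t}\{A(s,t]-M_\ell(s,t)\}. \label{eq:lindley}
\end{equation}
In particular, if an unlimited supply is presented at time $s$, exactly $M_\ell(s,t)$ packets leave by time $t$.

\begin{lemma}\label{lem:m}
Fix a link law that satisfies (\ref{eq:ld}).

(a) The limit $m$ exists uniformly on bounded sets, and $M_\ell(0,x\ell)/\ell\to m(x)$ in probability. The function $m$ is convex, nondecreasing and $\mu$-Lipschitz, with $m(0)=0$ and $m(x)/x\to\mu$ as $x\to\infty$.

(b) We have $m(x)>0$ exactly when $x>\tau$. For each $x<\tau$, $E[M_\ell(0,x\ell)]$ decays exponentially in $\ell$.

(c) For every $\eta>0$ there is $c>0$ such that, for all large $\ell$ and all $b\ge0$,
\[
P\{M_\ell(0,b)<\ell\,m(b/\ell)-\eta(b+\ell)\}\le e^{-c(b+\ell)}.
\]
\end{lemma}

\begin{proof}
(a) Concatenating cuts shows that $M$ is subadditive in the links and the window together. The shifted processes $N_k(\cdot+xk)$ are i.i.d., so the subadditive ergodic theorem \cite{Kingman} gives convergence almost surely and in mean to a constant $m(x)$. Subadditivity also gives midpoint convexity. Since
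\[
0\le M_\ell(0,b+h)-M_\ell(0,b)\le N_\ell(b,b+h],
\]
the normalized means are nondecreasing and $\mu$-Lipschitz. This gives convexity and uniform convergence on bounded sets.

Next consider long windows. Fix $\delta\in(0,1/2)$. By (\ref{eq:ld}), there are $\theta,C>0$ with
\begin{equation}
E[e^{-\theta N(0,t]}]\le Ce^{-\theta(1-\delta)\mu t}. \label{eq:mgf}
\end{equation}
For a cut of $(0,b]$, put $i_k=\lfloor s_k\rfloor$. Its cost is at least $\sum_kN_k(i_{k-1}+1,i_k]$, where reversed intervals are empty. These intervals have total length at least $b-1-\ell$. There are at most $(e(1+b/\ell))^\ell$ sequences $(i_k)$. Markov's inequality and a union bound give
\begin{align}
P\{M_\ell(0,b)\le(1-2\delta)\mu b\}
&\le(C'(1+b/\ell))^\ell e^{-\theta\delta\mu b}\nonumber\\
&\le e^{-cb}\quad\text{for }b\ge X_\delta\ell, \label{eq:long}
\end{align}
where $X_\delta\ge1$ and $c$ do not depend on $\ell$. As $m(x)\le\mu x$, it follows that $m(x)/x\to\mu$.

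(b) Let $W_i$ be the time from $0$ to the $i$-th opportunity of one link. A lone packet reaches each link at a time that is independent of that link. Its hop times are therefore i.i.d.\ copies of $W_1$, with mean $\tau$. Now $M_\ell(0,x\ell)$ is at most $N_1(0,x\ell]$ times the indicator that a lone packet can cross links $2,\dots,\ell$ in time $x\ell$. The two factors are independent. For $x<\tau$, the indicator has exponentially small mean by Chernoff's bound. Hence $m=0$ on $[0,\tau]$.

For the other direction we adapt an argument of \cite{GW}. With an unlimited supply, packet $i$ crosses link $k$ at the first opportunity after both packet $i-1$ has crossed link $k$ and packet $i$ has crossed link $k-1$. Unfolding this recursion expresses the exit time of packet $n$ as a maximum over integers $n_k\ge1$ with $\sum_k(n_k-1)=n-1$. Each term is the time needed to wait for $n_1$ opportunities of link 1, then for $n_2$ of link 2, and so on. For fixed $(n_k)$ these waits are independent, with the laws of $W_{n_k}$.

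Fix $\eta>0$. By (\ref{eq:mgf}), there are $\theta'>0$ and $C_1\ge1$ such that $E[e^{\theta'W_i}]\le C_1^i$ for all $i$ and $E[e^{\theta'W_1}]\le e^{\theta'(\tau+\eta)}$. So packet $n$ exits after time $(\tau+2\eta)\ell$ with probability at most
\[
\binom{\ell+n}{n}C_1^{2n}e^{-\theta'\eta\ell}.
\]
This tends to zero for $n=\lceil\delta\ell\rceil$ and small $\delta>0$. Thus $m(\tau+2\eta)\ge\delta$.

(c) Long windows are covered by (\ref{eq:long}). By monotonicity and continuity, it remains to show, for fixed $x$ and $\eta$, that $P\{M_\ell(0,x\ell)<\ell(m(x)-\eta)\}$ is exponentially small. We use coarse graining, as in \cite{GK}. Adding links lowers $M$, so we may take $\ell=qk$ with $k$ fixed and $q\to\infty$.

Split the links into $q$ groups of $k$, and fix a small $\delta>0$. A cut passes the group boundaries at times $0=t_0\le\dots\le t_q=xqk$. Put $i_p=\lfloor t_p/(\delta k)\rfloor$. The cost in group $p$ is at least the value of $M$ for that group on $((i_{p-1}+1)\delta k,\ i_p\delta k]$. Write the length of this window as $x_pk$. Then $\sum_px_p\ge(x-2\delta)q$ and $\sum_px_p\le xq$. There are at most $2^{q(1+x/\delta)}$ sequences $(i_p)$.

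For a given sequence, call group $p$ bad if its value of $M$ is below $k(m(x_p)-\delta(1+x_p))$. This has probability at most $\pi_k^{1+x_p}$, where $\pi_k\to0$ as $k\to\infty$. Indeed, (\ref{eq:long}) handles large $x_p$, and part (a) handles the finitely many other multiples of $\delta$. The groups are independent. So the probability that some sequence has $\sum_{p\text{ bad}}(1+x_p)\ge\delta q$ is at most
\[
2^{q(2+x/\delta)}\pi_k^{\delta q}\le e^{-q}
\]
for large $k$. Outside this event, Jensen's inequality and $m(x_p)\le\mu x_p$ give
\[
M_\ell(0,x\ell)/\ell\ge m((x-2\delta)^+)-\delta(1+x)-\mu\delta .
\]
Taking $\delta$ small completes the proof.
\end{proof}

\subsection{Exponential links}

By Rost's theorem \cite{Rost}, $\lfloor y\ell\rfloor$ packets clear $\ell$ exponential servers of rate $\mu$ in time $\ell(1+\sqrt y)^2/\mu+o(\ell)$ almost surely. Hence
\begin{equation}
m(x)=\big((\sqrt{\mu x}-1)^+\big)^2 . \label{eq:rost}
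\end{equation}
For $0\le u<\mu$, its Legendre transform is
\[
f(u)=\sup_{x\ge0}\{ux-m(x)\}=\frac u{\mu-u},
\]
the mean length of an M/M/1 queue. Conversely, $m(x)=\int_0^\mu(x-f'(u))^+du$.

\section{Average Age of Information with ground traffic in all nodes}\label{sec:all}

It is enough to prove Theorem \ref{th:main} for $\eps<1/4$ with $1+O(\eps)$ in place of $1+\eps$, where the implied constant is absolute. Choose $X\ge1$ such that, for every link law,
\begin{equation}
X\ge(1+\eps)\tau,\qquad m(x)\ge(1-\eps)\mu x\ \text{ for }x\ge X. \label{eq:X}
\end{equation}
Put $\ell=\lceil L\ln K\rceil$. The constants $c$ and $C$ below depend only on $\eps$ and the link laws. The constant $L$ is chosen last, large in terms of the same data.

Cut each trunk into \emph{blocks} of $\ell$ consecutive links, padding the last block with unused links. There are at most $K$ blocks. Write $M_B$ for (\ref{eq:M}) in block $B$. A route \emph{spans} a block if it uses all its links. The links of a route outside the blocks that it spans are its \emph{loose} links, and there are at most $2r\ell$ of them.

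\subsection{Analysis of an arbitrary policy}

We prove part (i). Take a large horizon $\cT$ for which each time-averaged mean age is at most $a_j+1$. Call a packet \emph{useful} if it is delivered by time $\cT$ and lowers the age of its flow. For such a packet $p$, follow the copy that is delivered first, and let $T_p$ be its delay. Let $y_p$ be the time between the generation of the previous useful packet of its flow, or time zero, and its own generation.

Summing over the useful packets of flow $j$, the usual area calculation \cite{Kaul} gives
\begin{equation}
\int_0^{\cT}\!\Delta_j\,dt=\sum_p\Big(\frac{y_p^2}2+y_pT_p\Big)+\frac12\Big(\cT-\sum_py_p\Big)^2. \label{eq:area}
\end{equation}
The last term shows that $\kappa_j=E[\sum_py_p]/\cT$ is at least $1-\eps$ for large $\cT$. Define a random packet of flow $j$ through the probability law
\[
E_j^*[g]=\frac1{\kappa_j\cT}\,E\Big[\sum_py_p\,g(p)\Big].
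\]
By (\ref{eq:area}),
\begin{equation}
E_j^*[y_p/2+T_p]\le(a_j+1)/(1-\eps). \label{eq:star}
\end{equation}

If $p$ spans $B$, let $\ell\sigma_{p,B}$ be the time between its crossings of the first and last links of $B$. Both crossings lie in $(t-x\ell,t]$ for a set of times $t$ of measure $\ell(x-\sigma_{p,B})^+$. At most $M_B(t-x\ell,t)$ packets have this property for a given $t$. Integrate over $t\in[0,\cT+x\ell]$ and take expectations. Summing over the useful packets of all flows that span $B$, we obtain
\begin{equation}
\frac1{\cT}E\Big[\sum_p(x-\sigma_{p,B})^+\Big]\le\Big(1+\frac{x\ell}{\cT}\Big)\frac{E[M_\ell(0,x\ell)]}{\ell}. \label{eq:window}
\end{equation}
This step uses only the stationarity of the links, so the policy may know their future.

Now build the triple of flow $j$ from its random packet. Let $R_j$ be the route of $p$ and let $Y_j=y_p/(1-\eps)^2$. Put $d_{j,e}=X$ on loose links, and
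\[
d_{j,e}=\max\{\sigma_{p,B},\,(1+\eps)\tau_e\}
\]
on the links of a spanned block $B$. For every $g\ge0$,
\begin{equation}
E_j^*[g/Y_j]\le\frac{1-\eps}{\cT}\,E\Big[\sum_pg(p)\Big]. \label{eq:rate}
\end{equation}

We check (\ref{eq:plan}) in three ranges.
\begin{itemize}
\item For $x\le(1+\eps)\tau_e$, its left side is zero.
\item For $x\ge X$, use that distinct useful packets take distinct opportunities of $e$. By (\ref{eq:rate}), the left side is at most $(1-\eps)\mu_ex\le m_e(x)$.
\item In between, only packets spanning the block of $e$ contribute. By (\ref{eq:window}) and (\ref{eq:rate}), the left side is at most $1-\eps$ times the right side of (\ref{eq:window}). This is at most $m_e(x)$ for large $L$ and $\cT$, by uniform convergence and because $m_e((1+\eps)\tau_e)>0$.
\end{itemize}

It remains to bound the value. Call $p$ \emph{lucky} if $\sigma_{p,B}<(1-\eps)\tau$ for some block $B$, where $\tau$ refers to that block. Apply (\ref{eq:window}) at $x=(1-\eps/2)\tau$ and use Lemma \ref{lem:m}(b). The expected number of lucky packets is at most $CKe^{-c\ell}\cT\le\cT/K^2$.

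If $p$ is not lucky, its allowances in spanned blocks sum to at most $T_p(1+\eps)/(1-\eps)$. If it is lucky, they sum to at most $T_p+KX$. The extra term $KX$ is at most $\eps y_p$ unless $y_p<KX/\eps$. Under $E_j^*$, the packet is lucky and has $y_p<KX/\eps$ with probability at most $X/(\eps(1-\eps)K)$. That case contributes only a constant. The loose links contribute at most $2r\ell X$. With (\ref{eq:star}),
\[
v_j\le(1+O(\eps))a_j+Cr\ell ,
\]
which proves part (i).

\subsection{Analysis of the timetable}\label{sec:tt}

We prove part (ii). Letting $x\to\infty$ in (\ref{eq:plan}) shows that the mean total rate $\sum_jE[1/Y_j;\,e\in R_j]$ is at most $\mu_e$. Taking $x=\tau_e$ shows that $d_{j,e}\ge\tau_e$ almost surely.

\emph{Drawing routes and periods.} Draw the triples independently. Put
\[
\hat Y_j=\max\Big\{\frac{Y_j}{1-3\eps},\ \ell\Big\},
\]
and, for each block $B$ spanned by $R_j$, put
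\[
\hat d_{j,B}=\min\Big\{X,\ \frac{1+\eps}{\ell}\sum_{e\in B}d_{j,e}\Big\}\ge(1+\eps)\tau .
\]
Define
\[
\lambda_e=\sum_{j:\,e\in R_j}\frac1{\hat Y_j},\qquad
g_B(x)=\sum_{j:\,R_j\text{ spans }B}\frac{(x-\hat d_{j,B})^+}{\hat Y_j}.
\]
Then $E[\lambda_e]\le(1-3\eps)\mu_e$. For $x\le X$, average (\ref{eq:plan}) over the links of $B$. Convexity of $d\mapsto(x-d)^+$ gives $E[g_B(x)]\le(1-3\eps)m(x)$.

These are sums of independent terms in $[0,X/\ell]$. Fix a fine finite grid of $[(1+\eps)\tau,X]$, an interval on which $m$ is bounded away from zero. By Chernoff's bound, except with probability $CKe^{-c\ell}\le\eps$, we have $\lambda_e\le(1-2\eps)\mu_e$ for all links, and $g_B\le(1-2\eps)m$ on the grid for all blocks. We repeat the draw until this happens. The conditioning raises any nonnegative expectation by a factor of at most $1/(1-\eps)$.

Each $g_B$ is nondecreasing and vanishes up to $(1+\eps)\tau$. Also, $g_B(x)\le\lambda_ex$ for $e\in B$. By continuity of $m$ and (\ref{eq:X}), the accepted draw satisfies
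\begin{align}
g_B(x)&\le(1-\eps)m(x)&&\text{for }x\ge0,\label{eq:g}\\
\lambda_ex&\le(1-\eps)m_e(x)&&\text{for }x\ge X.\label{eq:lam}
\end{align}
We fix such a draw until the last step.

\emph{The policy.} Divide $R_j$ into \emph{stages}. Each spanned block is a stage with allowance $\ell\hat d_{j,B}$. Each loose link is a stage with allowance $\ell X$. The total allowance satisfies
\begin{equation}
D_j\le(1+\eps)\sum_{e\in R_j}d_{j,e}+2rX\ell^2 . \label{eq:D}
\end{equation}

Source $j$ samples at the times $(\xi_j+i)\hat Y_j$, $i\ge0$, where the phases $\xi_j$ are independent and uniform on $[0,1]$. For each sample time, the first node of each stage launches one packet through that stage. The launch time is the sample time plus the allowances of the earlier stages. The packet carries the freshest update of flow $j$ at that node, or is a dummy if there is none. Its deadline is its launch time plus the allowance of the stage.

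Each link serves the packets of block stages by earliest deadline. When none is waiting, it serves the packets of loose stages in FCFS order. Nothing is dropped. Launch times do not depend on what happened upstream, so lateness in one block does not change the queues in another.

\emph{Lateness.} We claim that each packet of flow $j$ satisfies
\begin{equation}
P\{\text{it is more than }w\text{ late}\mid\xi_j\}\le Ce^{-c(\ell+w)},\quad w\ge0. \label{eq:late}
\end{equation}

We first give a general estimate. Fix $\xi_j$, a block $B$, a time $t'$ and $b_0\ge(1+\eps)\tau\ell$. Extend the periodic launch times to negative times. Let $A(b)$ count launches, taking from each flow those of one stage in an interval that grows with $b$. Suppose that, for $b\ge b_0$, the sum over the flows of interval length divided by period is at most $(1-\eps)\ell\,m(b/\ell)$. Then
\begin{equation}
P\{A(b)\ge M_B(t'-b,t')\text{ for some }b\ge b_0\}\le Ce^{-c(b_0+\ell)}. \label{eq:key}
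\end{equation}

To prove this, note that $m(x)/x$ is nondecreasing. So there is a constant $\eta>0$ with $\eps\ell\,m(b/\ell)\ge3\eta(b+\ell)$ for $b\ge b_0$. The flows contribute independently to $A(b)$, and each contributes a constant plus a Bernoulli variable. Fixing $\xi_j$ adds at most one to the mean. For $b=b_0,b_0+1,\dots$, Chernoff's bound and Lemma \ref{lem:m}(c) give
\begin{align*}
A(b+1)&\le(1-\eps)\ell\,m(b/\ell)+\eta(b+\ell),\\
M_B(t'-b,t')&\ge\ell\,m(b/\ell)-\eta(b+\ell),
\end{align*}
except with probability $2e^{-c(b+\ell)}$. These inequalities exclude the event in (\ref{eq:key}) on $[b,b+1]$. Summing over $b$ proves (\ref{eq:key}).

Suppose that a packet of a block stage has deadline $t$ and is still in $B$ at $t'=t+w$. The packets of this block with deadline at most $t$ have priority over all others, so (\ref{eq:lindley}) applies to them. Hence, for some $b$, more than $M_B(t'-b,t')$ of them were launched in $(t'-b,t']$. This forces $b\ge w+(1+\eps)\tau\ell$. Let $A(b)$ count the block launches in that window with deadline at most $t'$. Its interval lengths divided by periods sum to $\ell g_B(b/\ell)$. So (\ref{eq:g}) and (\ref{eq:key}) give (\ref{eq:late}).

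Suppose instead that a packet of a loose stage is launched on $e\in B$ at time $t$ and has not crossed by $t'=t+X\ell+w$. Let $s\le t$ be the start of the current busy period of the loose queue at $e$. Every opportunity of $e$ in $(s,t']$ is used. It carries a loose packet launched in $[s,t']$, a block packet launched in $(s,t']$, or a block packet that was waiting at or before $e$ at time $s$.

Let $M'$ be (\ref{eq:M}) for the links of $B$ up to and including $e$. By (\ref{eq:lindley}), the number of packets of the last kind is at most the number of block launches in $(s',s]$ minus $M'(s',s)$, for some $s'\le s$. Moreover,
\[
M'(s',s)+N_e(s,t']\ge M'(s',t')\ge M_B(s',t').
\]
So at least $M_B(s',t')$ packets that use $e$ are launched in $[s',t']$, and $t'-s'\ge X\ell+w$. Now (\ref{eq:lam}) and (\ref{eq:key}) give (\ref{eq:late}) in this case too.

\emph{The age.} Fix $t$, and let $t_0$ be the last sample time not after $t-D_j$ in the extended periodic sequence. If $t_0<0$, or if no packet launched for that sample is late, then $\Delta_j(t)\le t-t_0$. The mean of $t-t_0$ is $D_j+\hat Y_j/2$. There are at most $K$ stages, so by (\ref{eq:late}) the exceptional event has probability at most $CKe^{-c\ell}$.

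To control that event, put $G_j=\hat Y_j+X\ell$. We claim that
\begin{equation}
P\{\Delta_j(t)>K(G_j+w)\}\le CKe^{-c(\ell+w)}. \label{eq:tail}
\end{equation}
This is trivial if $t\le K(G_j+w)$. Otherwise, in stage $i$ choose the first packet launched after time $t-(K-i+1)(G_j+w)$. If it is at most $w$ late, it completes its stage within $G_j+w$ of that time. If this holds in all stages, the chosen packets pass a sample generated after $t-K(G_j+w)$ to the destination by time $t$. So (\ref{eq:tail}) follows from (\ref{eq:late}).

Bound the age on the exceptional event by $KG_j+(\Delta_j(t)-KG_j)^+$ and integrate (\ref{eq:tail}). For every $t$ and large $L$,
\begin{align*}
E[\Delta_j(t)]&\le D_j+\hat Y_j/2+CK^2(G_j+1)e^{-c\ell}\\
&\le D_j+\hat Y_j/2+\eps(G_j+1).
\end{align*}
Finally, average over the accepted draw and use (\ref{eq:D}). This gives
\[
a_j\le(1+O(\eps))v_j+Cr\ell^2,
\]
and completes the proof of Theorem \ref{th:main}. \hfill$\square$

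\subsection{The effect of turns}

The additive term in part (i) must be at least of order $r\ln(K/r)$. Connect $r$ sections in series. Each consists of $10^h$ parallel trunks of $h$ unit-rate Poisson links, so that $K=rh10^h$. There is one flow, and all routes are admissible. Since $\tau=1$, every plan has value at least $rh$.

Now let every link forward the freshest update at every opportunity. The age at time $t$ exceeds $u$ only if no packet can cross the network within $(t-u,t]$. So the mean age is at most the mean of the shortest crossing time.

One trunk is crossed within time $h/4$ with probability at least $(1-e^{-1/4})^h\ge5^{-h}$. The crossing time of a section is at most $h/4$, plus the time on its first trunk if all the other trunks need more than $h/4$. Its mean is therefore at most
\[
h/4+h(1-5^{-h})^{10^h-1}\le h/4+he^{-9/5}<h/2 .
\]
Thus $a_1\le rh/2$, and the additive term must be at least $(1-\eps)rh/2$. For $h=1$, the example shows that Corollary \ref{cor} fails if routes may change trunk at every hop.

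\section{Average Age of Information in the satellite chain}\label{sec:chain}

\subsection{Analysis with $K$ nodes}

We return to the chain of \cite{Soret} with ground traffic at all $K$ satellites. Links $1,\dots,K-1$ are Poisson with rate one. The downlink $K$ is Poisson with a fixed rate $\nu>0$; the case $\nu\ne1$ was left open in \cite{Soret}. Flow $j$ enters at satellite $j$. As in \cite{Chiariotti}, each flow has its own age, whereas \cite{Soret} considers the pooled traffic.

Let $\mathsf K_0$ and $\mathsf K_1$ be the modified Bessel functions of the second kind. For $0\le u<1$, put
\[
\phi(u)=\sqrt{1-u}\;\frac{\mathsf K_1\big(\sqrt{8/(1-u)}\big)}{\mathsf K_1(\sqrt8)},\qquad
I(u)=\int_0^u\frac{ds}{\phi(s)^2}.
\]

\begin{theorem}\label{th:chain}
The infimum of $\frac1K\sum_ja_j$ over all policies is $(\beta(\nu)+o(1))K$ as $K\to\infty$. For $\nu\ge1$,
\[
\beta(\nu)=\beta^*=1+\frac{\mathsf K_0(\sqrt8)}{\sqrt2\,\mathsf K_1(\sqrt8)}=1.607\ldots,
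\]
and for $\nu<1$, $\beta(\nu)=\beta^*+1/(2I(\nu))$.
\end{theorem}

\begin{proof}
For $0<\rho<1$ and absolutely continuous $z$ with $z(0)=1$ and $z(\rho)=0$, define
\begin{align*}
J[z]&=\int_0^\rho\Big(\frac{z'^2}2-\frac{zz'}{(1-u)^2}\Big)du\\
&=\frac12+\int_0^\rho\Big(\frac{z'^2}2+\frac{z^2}{(1-u)^3}\Big)du .
\end{align*}
Bessel's equation gives $\phi''=2\phi/(1-u)^3$. The function $\phi$ is positive and decreasing, with $\phi(0)=1$ and $1-\phi'(0)=2\beta^*$. Substitute $z=\phi y$, integrate by parts, and apply the Cauchy--Schwarz inequality:
\begin{equation}
J[z]=\beta^*+\frac12\int_0^\rho\phi^2y'^2\,du\ \ge\ \beta(\rho). \label{eq:J}
\end{equation}
Equality holds for $z_\rho=\phi\cdot(1-I/I(\rho))$. Since $I(\rho)\to\infty$ as $\rho\to1$, the function $\beta$ is continuous and nonincreasing. By Corollary \ref{cor}, it now suffices to optimize over plans.

\emph{Lower bound.} Regard the flows, with their random outcomes, as a nonatomic measure space of mass $K$ on which the rate density is $1/Y_j$. Let $U(s)$ be the least total rate of a portion of mass $s$. Let $U_e(s)\ge U(s)$ be the same quantity for the flows that use link $e$, whose mass is $e$. The derivatives $U'$ and $U_e'$ are the increasing rearrangements of the rate densities. In particular,
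\[
\sum_jE[Y_j]=\int_0^K\frac{ds}{U'(s)}.
\]

Fix $e<K$ and $\theta>0$. Let $\Lambda(\theta)$ be the total rate on $e$ of the portion with $Y_j>\theta$. By (\ref{eq:plan}), for every $x\ge0$,
\[
\sum_{j\le e}E[d_{j,e}/Y_j;\ Y_j>\theta]\ge x\Lambda(\theta)-m(x).
\]
So the left side is at least $f(\Lambda(\theta))$, where $f(u)=u/(1-u)$. Integrating over $\theta$ gives
\[
\sum_{j\le e}E[d_{j,e}]\ge\int_0^ef'(U_e(s))\,ds\ge\int_0^ef'(U(s))\,ds .
\]
Sum over $e$ and put $n=K-2$. Then
\[
\sum_jv_j\ge\int_0^n\Big(\frac1{2U'(s)}+(n-s)f'(U(s))\Big)ds=n^2J[z],
\]
where $z$ is defined by $z(U(s))=1-s/n$ and $\rho=U(n)$. The rate constraints on the last two links give $\rho<\min\{1,\nu\}$. By (\ref{eq:J}), $\sum_jv_j\ge n^2\beta(\nu)$.

\emph{Upper bound.} Fix $\rho<\min\{1,\nu\}$. The function $z_\rho$ is smooth, with a strictly negative derivative on $[0,\rho]$. Define $u_j$ by $z_\rho(u_j)=1-j/K$. Take
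\[
Y_j=\frac1{u_j-u_{j-1}},\qquad d_{j,e}=f'(u_j)\quad(j\le e<K).
\]
For $e<K$, the left side of (\ref{eq:plan}) is at most $\int_0^1(x-f'(u))^+du=m(x)$. On the downlink, a large constant allowance is feasible because $\rho<\nu$. Riemann sums give $\sum_jv_j=K^2(J[z_\rho]+o(1))$. Let $\rho$ increase to $\min\{1,\nu\}$.
\end{proof}

\subsection{Numerical evaluation}

The formula gives $\beta(1/2)\approx1.75$ and $\beta(3/4)\approx1.61$. Every reduction of the downlink rate below one raises the leading constant, but a rate of $3/4$ costs less than one percent. In the optimal plan, distant satellites sample less often and receive shorter allowances per hop.

For comparison, take $\nu=1$, FCFS queues and Poisson sources of equal rate $\gamma=\rho/K$, with $\rho<1$ fixed. If $Y$ is the gap before a packet and $T$ is its delay, the area formula gives $a_j=1/\gamma+\gamma E[YT]$. The routes are overtake-free. So $T$ is a sum of independent exponential variables with rates $1-k\gamma$, $k\ge j$ \cite{WV}. By the Cauchy--Schwarz inequality, $\gamma E[YT]=E[T]+O(\sqrt K)$. Averaging over the flows gives
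\[
\frac1K\sum_ja_j=\Big(\frac{-\ln(1-\rho)}{\rho^2}+o(1)\Big)K .
\]
The coefficient is smallest at $\rho\approx0.715$, where it is about $2.455$. This is 53\% above the optimum.

\section{Conclusions}\label{sec:concl}

For independent, non-interfering links and routes with at most $r$ legs along homogeneous trunks, the constraints (\ref{eq:plan}) describe the AoI region up to a factor $1+\eps$ and an additive term of order $r\ln^2K$. Within this margin, channel knowledge, feedback and adaptive choice among such routes bring no gain over a timetable. For the exponential chain with ground traffic at every satellite, the leading constant of the optimum is explicit for every downlink rate.

The dependence of the additive constant on $\eps$ is not explicit, and a logarithmic factor separates the two error terms. The theorem does not cover interference, coding across packets, or links that cannot reassign an opportunity to another packet. When routes may turn at a constant fraction of their hops, reacting to the channel can give a first-order gain, and the region in that regime remains open.

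\end{document}
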